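# On the Universality of MMSE Representations for Gauss-Markov Sources: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider causal compression of a Gauss-Markov source with a rate constraint, a mean squared-error (MSE) constraint and a Wasserstein-2 perception constraint at every frame. Salehkalaibar, Phan, Chen, Yu and Khisti found that the minimum-MSE (MMSE) representation is *universal* in this setting. Linear decoding with added noise reaches the whole distortion-perception tradeoff, whether perception is measured on joint distributions or on framewise marginals. We prove this theorem, for any number of frames, by one short induction. The conditional mean of an arbitrary competing scheme is padded with noise until it has the variance of the MMSE representation, and the competitor's regression coefficients are then copied. The argument needs no preliminary theorem on Gaussian optimality and no distinction between tight and slack rates. We also show that a reduction used in the original proof fails for the joint perception loss, so the new proof closes a gap.

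## 1 Introduction

At a fixed bit rate, making a reconstruction more realistic generally makes it less accurate [2]. It is therefore useful to have one encoder that serves every point of this tradeoff and leaves the choice to the decoder. Zhang et al. [3] constructed such a universal representation for a single Gaussian sample. Video is harder, because the decoder is causal and the perception loss function (PLF) may compare either joint distributions (PLF-JD) or framewise marginal distributions (PLF-FMD).

The theory of Salehkalaibar et al. [1] culminates in the exact universality of the MMSE representation for Gauss-Markov sources under both PLFs [1, Theorem 6]. That theorem is the subject of this paper. Its original proof has two stages. The first reduces the problem to Gaussian reconstructions that also serve as the encoded representation [1, Theorem 4 and Appendix E]. The second, written out for two frames, proves two structural lemmas for tight rate constraints. It then handles slack constraints by building degraded representations with prescribed mutual informations [1, Appendix H.2].

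This paper contributes the following.

- *A direct proof of universality.* One induction replaces both stages (Theorem 1). The rates of a competing scheme enter only through the classical lower bound on its MSE, whose proof we include. The one non-elementary tool is the entropy power inequality, which [1] also uses. For the Gaussian reconstructions treated in [1], a few further lines recover the exact joint law with the source, as well as the condition under which no noise is needed (Theorem 2).

- *The role of identity mappings.* Under PLF-JD, some points of the tradeoff cannot be reached when the reconstruction is itself the representation (Proposition 1). The first stage of the original proof is thus incorrect as stated. Theorem 1 does not use it and covers these points too.

### Related Work

*Universal Representations.* For one frame, universality amounts to rescaling the MMSE reconstruction [3]; see [6] for a survey. Later work on sequential coding studies Gaussian optimality under a self-adaptive PLF [4] and the sum rate under a conditional PLF [5]. We know of no proof of the sequential universality theorem other than the one in [1].

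*Sequential Coding and Filtering.* The problem without perception goes back to [8, 9]. Lemma 1 and its proof by entropy power are known; see Khina et al. [10]. Passing to Gaussian variables with the same second moments is a standard device [9]. Its effect on the Wasserstein distance is Gelbrich's bound [12], for which we repeat the coupling argument used in [1]. Theorem 2 rests on viewing a Gaussian test channel as a noisy sensor followed by a Kalman filter, as in Tanaka et al. [11]. Freirich et al. [13] study recursive linear decoders under perfect joint perception for a fixed observation model. Their notion of *unutilized information* is the mechanism behind Proposition 1. The step that we believe to be new is the padding-and-regression induction in Appendix B.

## 2 System Model

We use the model of [1] with $T$ frames. Write $A^j=(A_1,\ldots,A_j)$ and $\mathsf A=A^T$. The source is

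$$X_j=a_jX_{j-1}+N_j,\qquad X_0=0,\qquad j=1,\ldots,T,\tag{1}$$

where the $N_j\sim\mathcal N(0,n_j)$ are independent and $\sigma_j^2:=\mathbb E[X_j^2]>0$. The cases $a_j=0$ and $n_j=0$ are allowed. Throughout, $\mathsf R$ is a fixed tuple of positive finite rates, measured in bits.

**Definition 1 (Admissible Representation).** A tuple $\mathsf U$ of random variables is admissible if, for each $j$,

$$I(X_j;U_j\mid U^{j-1})\le R_j\qquad\text{and}\qquad U_j\to(X_j,U^{j-1})\to\mathsf X\ \text{ is a Markov chain.}\tag{2}$$

By these Markov chains, the law of $U^{j-1}$ given $\mathsf X$ depends only on $X^{j-1}$. Hence

$$N_j\ \text{ is independent of }\ (X_{j-1},U^{j-1}).\tag{3}$$

Let $W_2^2(P,Q)$ be the infimum of $\mathbb E\|A-B\|^2$ over all couplings of $A\sim P$ and $B\sim Q$. A reconstruction $\hat{\mathsf X}$ *achieves* $(\mathsf D,\mathsf P)\in\mathbb R^{2T}$ if, for each $j$, we have $\mathbb E[(X_j-\hat X_j)^2]\le D_j$ and

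$$W_2^2(P_{X^j},P_{\hat X^j})\le P_j\quad\text{(for PLF-JD)},\qquad W_2^2(P_{X_j},P_{\hat X_j})\le P_j\quad\text{(for PLF-FMD)}.$$

**Definition 2 (Distortion-Perception Tradeoff).** For the chosen PLF, $\mathcal{DP}(\mathsf R)$ is the closure of the set of pairs achieved by reconstructions $\hat X_j=\eta_j(U^j)$, where $\mathsf U$ is admissible and the $\eta_j$ are measurable.

In [1], $U_j$ is written $X_{r,j}$, and the convention $\hat X_T=U_T$ is imposed. The convention does not change the set, since replacing $U_T$ by $\hat X_T$ preserves (2).

## 3 Universal Representations for the Gauss-Markov Source Model

### 3.1 The MMSE Representation

Starting from $d_0=0$, define

$$p_j=a_j^2d_{j-1}+n_j,\qquad d_j=2^{-2R_j}p_j,\qquad k_j=1-2^{-2R_j},\qquad g_j=\frac{p_j}{2^{2R_j}-1}.$$

All four numbers are positive for $j\ge1$. Let $G_j\sim\mathcal N(0,g_j)$ be independent of each other and of $\mathsf X$. The MMSE representation, denoted $\mathsf X_r^{\rm RD}$ in [1, Appendix H.1], is

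$$Y_j=a_jY_{j-1}+k_j\,(X_j+G_j-a_jY_{j-1}),\qquad Y_0=0.\tag{4}$$

We write $\operatorname{mmse}(A\mid B)=\mathbb E[(A-\mathbb E[A\mid B])^2]$. The following classical facts do not involve perception.

**Lemma 1.** *(a) The representation $\mathsf Y$ is admissible, and $X_j-Y_j\sim\mathcal N(0,d_j)$ is independent of $Y^j$.*

*(b) Every admissible $\mathsf U$ satisfies $\operatorname{mmse}(X_j\mid U^{j-1})\ge p_j$ and $\operatorname{mmse}(X_j\mid U^j)\ge d_j$.*

*Proof:* Given in Appendix A.

### 3.2 Universality Statement

Let $V_1,\ldots,V_T$ be independent standard Gaussian variables, independent of $(\mathsf X,\mathsf Y)$. They are the decoder's private noise.

**Theorem 1 (Universality; [1, Theorem 6]).** *Under either PLF, every $(\mathsf D,\mathsf P)\in\mathcal{DP}(\mathsf R)$ is achieved by a reconstruction of the form*

$$\check X_j=\sum_{i\le j}\theta_{ji}Y_i+Z_j,\qquad j=1,\ldots,T,\tag{5}$$

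*where $Z_j$ is a linear combination of $V_1,\ldots,V_j$. In particular, $\mathsf Z$ is independent of $(\mathsf X,\mathsf Y)$.*

*Proof:* Given in Appendix B.

For $T=3$, the $\theta_{ji}$ are the coefficients $\kappa_1,\theta_1,\theta_2,\psi_1,\psi_2,\psi_3$ of [1].

**Remark 1 (Gaussian Optimality).** Take $U_j=(Y_j,V_j)$ for $j<T$ and $U_T=\check X_T$. This representation is admissible by Lemma 1(a) and data processing. Every point of $\mathcal{DP}(\mathsf R)$ is therefore attained by a jointly Gaussian representation with linear maps $\eta_j$. Gaussian optimality thus follows from universality.

### 3.3 Reconstructions with Identity Mappings

The proof in [1] works with a Gaussian reconstruction that is its own representation, and expresses that particular reconstruction in the form (5). This version of the statement also has a short proof.

**Theorem 2.** *Suppose that $(\mathsf X,\hat{\mathsf X})$ is zero-mean jointly Gaussian and that $\mathsf U=\hat{\mathsf X}$ is admissible. Then there is an $\check{\mathsf X}$ of the form (5) such that $(\mathsf X,\check{\mathsf X})$ and $(\mathsf X,\hat{\mathsf X})$ have the same law. If all rate constraints hold with equality, one can take $\mathsf Z=0$.*

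*Proof:* Given in Appendix C.1.

In other words, the given $\hat{\mathsf X}$ can be realized together with $\mathsf X$ and $\mathsf Y$ so that it equals the right side of (5). According to [1, Theorem 4], such reconstructions attain the whole tradeoff, in which case Theorem 2 alone would give universality. The next result shows that they do not.

**Proposition 1.** *Under PLF-JD, there are a Gauss-Markov source, positive rates $\mathsf R$ and a point of $\mathcal{DP}(\mathsf R)$ that no admissible $\mathsf U=\hat{\mathsf X}$ achieves, Gaussian or not.*

*Proof:* Given in Appendix C.2.

## 4 Conclusions

The MMSE representation of a scalar Gauss-Markov source is universal because it has the smallest estimation error at every frame. This property lets a causal linear decoder reproduce the relevant second moments of any competing scheme, one frame at a time. The PLF plays no part in building that decoder, which explains why one representation serves both choices.

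## Appendix A: Distortion Analysis for the MMSE Representation

*Proof of Lemma 1(a).* By induction on $j$, the prediction error

$$F_j:=X_j-a_jY_{j-1}=a_j(X_{j-1}-Y_{j-1})+N_j$$

is $\mathcal N(0,p_j)$ and independent of $Y^{j-1}$. Since $k_j=p_j/(p_j+g_j)$, the variable $X_j-Y_j=F_j-k_j(F_j+G_j)$ is uncorrelated with $F_j+G_j$ as well as with $Y^{j-1}$. By joint Gaussianity it is independent of $Y^j$, and its variance is $(1-k_j)p_j=d_j$. Hence $I(X_j;Y_j\mid Y^{j-1})=\frac12\log_2(p_j/d_j)=R_j$. The Markov chains are immediate from (4). ∎

*Proof of Lemma 1(b).* Let $\mathcal E(A\mid B)=2^{2h(A\mid B)}/(2\pi e)$ be the conditional entropy power. Gaussians maximize entropy for a given variance, so $\mathcal E(A\mid B)\le\operatorname{mmse}(A\mid B)$. The conditional entropy power inequality [14, Section 2.2] gives

$$\mathcal E(aA+N\mid B)\ge a^2\mathcal E(A\mid B)+n$$

whenever $h(A\mid B)$ is finite and $N\sim\mathcal N(0,n)$ is independent of $(A,B)$. Starting from $\mathcal E(X_1)=p_1$, we obtain inductively

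$$\mathcal E(X_j\mid U^j)\ge2^{-2R_j}\,\mathcal E(X_j\mid U^{j-1})\ge d_j,\tag{6}$$

$$\mathcal E(X_{j+1}\mid U^j)\ge a_{j+1}^2\,\mathcal E(X_j\mid U^j)+n_{j+1}\ge p_{j+1},\tag{7}$$

where

- (6) uses the rate constraint in (2);
- (7) uses (1), (3) and the entropy power inequality. ∎

## Appendix B: Proof of Universality

*Proof of Theorem 1.* Let $\mathcal L_j=\operatorname{span}(Y_1,\ldots,Y_j,V_1,\ldots,V_j)$, so that (5) says $\check X_j\in\mathcal L_j$. For random vectors $A$ and $B$, write $A\simeq B$ if $\mathbb E[AA^\top]=\mathbb E[BB^\top]$. These moments are uncentered, so nothing is assumed about means.

First suppose that $(\mathsf D,\mathsf P)$ is achieved by $\hat X_j=\eta_j(U^j)$ with $\mathsf U$ admissible. Each $\hat X_j$ is square integrable because $D_j$ is finite. We construct $\check X_j\in\mathcal L_j$ such that

$$(\check X^j,X_j)\simeq(\hat X^j,X_j),\qquad j=0,\ldots,T.\tag{8}$$

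*Padding.* Define

$$S_j=\mathbb E[X_j\mid U^j]+Q_j,$$

where $Q_j$ is independent of $(\mathsf X,\mathsf U)$, with mean zero and variance $\operatorname{mmse}(X_j\mid U^j)-d_j$. This variance is nonnegative by Lemma 1(b). Then

$$\mathbb E[S_j^2]=\sigma_j^2-d_j,\qquad \mathbb E[S_j\hat X_i]=\mathbb E[X_j\hat X_i]\quad\text{for }i\le j,\tag{9}$$

$$\mathbb E[Y_j^2]=\sigma_j^2-d_j,\qquad \mathbb E[Y_jL]=\mathbb E[X_jL]\quad\text{for }L\in\mathcal L_j,\tag{10}$$

where

- (9) holds by the choice of $Q_j$ and because $\hat X_i$ is a function of $U^j$;
- (10) holds by Lemma 1(a) and because $\mathsf V$ is independent of $(\mathsf X,\mathsf Y)$.

*Regression.* Relation (8) is trivial for $j=0$. Assume it for $j-1$. The noise $N_j$ is independent of $(\hat X^{j-1},X_{j-1})$ and of $(\check X^{j-1},X_{j-1})$, so (1) gives $(\check X^{j-1},X_j)\simeq(\hat X^{j-1},X_j)$. By (9) and (10),

$$(\check X^{j-1},Y_j)\simeq(\hat X^{j-1},S_j).\tag{11}$$

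Project $\hat X_j$ in $L^2$ onto the span of $(\hat X^{j-1},S_j)$, and call the residual $E_j$:

$$\hat X_j=\sum_{i<j}\beta_{ji}\hat X_i+\alpha_jS_j+E_j.$$

With the same coefficients, and with $\gamma_j^2=\mathbb E[E_j^2]$, set

$$\check X_j:=\sum_{i<j}\beta_{ji}\check X_i+\alpha_jY_j+\gamma_jV_j\ \in\ \mathcal L_j.$$

The terms $\gamma_jV_j$ and $E_j$ have equal second moments, and they are orthogonal to the left and right sides of (11), respectively. Therefore $(\check X^j,Y_j)\simeq(\hat X^j,S_j)$. Applying (9) and (10) again yields (8).

*Distortion and Perception Constraints.* By (8), $\check X_j$ and $\hat X_j$ have the same distortion. Given any coupling $(A,B)$ of $P_{X^j}$ and $P_{\hat X^j}$, take a zero-mean Gaussian vector $(A',B')\simeq(A,B)$. Both $X^j$ and $\check X^j$ are zero-mean Gaussian, so (8) shows that $(A',B')$ couples $P_{X^j}$ and $P_{\check X^j}$. The two couplings have the same quadratic cost, and hence

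$$W_2^2(P_{X^j},P_{\check X^j})\le W_2^2(P_{X^j},P_{\hat X^j}).$$

The same argument applies to the $j$-th coordinate alone. Thus $\check{\mathsf X}$ achieves $(\mathsf D,\mathsf P)$, whichever PLF was chosen.

*Limit Points.* Any $(\mathsf D,\mathsf P)\in\mathcal{DP}(\mathsf R)$ is a limit of pairs of the kind just treated. Their distortions are bounded, so the corresponding variables $\check X_j$ are bounded in the finite-dimensional space $\mathcal L_j\subset L^2$. Pass to a subsequence along which they converge for every $j$. Both the MSE and $W_2$ are continuous under $L^2$ convergence, so the limit has the form (5) and achieves $(\mathsf D,\mathsf P)$. ∎

## Appendix C: Identity Mappings

### C.1 Exact Simulation of Gaussian Reconstructions

*Proof of Theorem 2.* By joint Gaussianity and the Markov chain in (2),

$$\hat X_j=\sum_{i<j}b_{ji}\hat X_i+\omega_jX_j+E_j,$$

with $E_j\sim\mathcal N(0,e_j)$ independent of $(\mathsf X,\hat X^{j-1})$. Put $m_j=\operatorname{mmse}(X_j\mid\hat X^{j-1})$. The rate constraint reads $\omega_j^2m_j\le(2^{2R_j}-1)e_j$, and $m_j\ge p_j$ by Lemma 1(b). Hence $e_j\ge\omega_j^2g_j$, and we may define

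$$\check X_j=\sum_{i<j}b_{ji}\check X_i+\omega_j(X_j+G_j)+\sqrt{e_j-\omega_j^2g_j}\;V_j.$$

This is the same recursion, driven by independent Gaussian noise of the same variance, so the joint laws with $\mathsf X$ agree. By (4), $X_j+G_j$ is a linear combination of $Y_{j-1}$ and $Y_j$. Thus $\check{\mathsf X}$ has the form (5).

If all rate constraints are tight, then $m_1=p_1$ and $m_{j+1}=a_{j+1}^22^{-2R_j}m_j+n_{j+1}$. It follows that $m_j=p_j$ and $e_j=\omega_j^2g_j$ for all $j$, so no $V_j$ appears. ∎

### C.2 A Counterexample for PLF-JD

*Proof of Proposition 1.* Take $T=2$, $\sigma_1=\sigma_2=1$ and $a_2=\frac35$. Choose the rates so that $k_1=\frac14$ and $k_2=\frac1{100}$. Then $2Y_1$ is standard Gaussian and $\mathbb E[X_1\cdot2Y_1]=\frac12$. Set

$$U_1=(Y_1,V_1),\qquad \hat X_1=\tfrac35(2Y_1)+\tfrac45V_1,\qquad U_2=\hat X_2=2Y_1.$$

This representation is admissible, with rates $R_1$ and $0$. The pair $\hat{\mathsf X}$ has the law of $\mathsf X$, and $\mathbb E[X_j\hat X_j]=0.3$ for both frames. So the point $\mathsf D=(1.4,1.4)$, $\mathsf P=(0,0)$ lies in $\mathcal{DP}(\mathsf R)$.

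Now let $\mathsf U=\hat{\mathsf X}$ be any admissible representation with $\mathsf P=(0,0)$. Then $\hat X_2=\frac35\hat X_1+\frac45J$, where $J$ is standard Gaussian and independent of $\hat X_1$. Consequently,

$$I(X_2;J)\le I(X_2,\hat X_1;J)=I(X_2;\hat X_2\mid\hat X_1)\le R_2.$$

For standard Gaussian variables $A$ and $B$ with any joint law,

$$2^{-2I(A;B)}=\mathcal E(A\mid B)\le\operatorname{mmse}(A\mid B)\le1-(\mathbb E[AB])^2.$$

This gives $\mathbb E[X_1\hat X_1]\le\frac12$ and $\mathbb E[X_2J]\le\frac1{10}$. Using (3),

$$\mathbb E[X_2\hat X_2]=\tfrac9{25}\,\mathbb E[X_1\hat X_1]+\tfrac45\,\mathbb E[X_2J]\le0.26.$$

The second distortion is therefore at least $1.48>1.4$. For an example with $T=3$, append $U_3=\hat X_3=0$ and take $D_3$ and $P_3$ large. ∎

The step that fails is in the achievability part of [1, Appendix E]. There, $I(X_2;\hat X_2^G\mid\hat X_1^G)$ is bounded from below by the expression from the converse, whereas an upper bound is needed. The two agree when $\hat X_1^G$ uses the full rate $R_1$. In the example, the decoder gains by holding back some of its information until the second frame.

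## Appendix D: Limitations

As in [1, Theorem 6], the frames are scalar and the rates are mutual informations. For vector Gaussian sources, the MMSE representation can fail to be universal even with one frame [7, Appendix D]. We neither use nor reprove the factor-of-two bounds, the one-shot coding theorem or the low-rate formulas of [1] (its Theorems 1, 2, 3 and 5).
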